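\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ta}{t^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing polynomial-time rational piecewise linear maps with the proximal operator of the \(\ell_1\) induced matrix norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

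\begin{document}
\maketitle

\begin{abstract}
Let \(F\) be a continuous, positively homogeneous, piecewise linear map on \(\R^d\) that has rational pieces of polynomial bit size and can be evaluated in polynomial time. Examples are the value of a linear program as a function of its right-hand side, and the proximal operator of any norm described by a linear program. We show that \(F\) is computed exactly, at every real input, by a branch-free program of polynomial length made of linear operations, maxima and \(d\) parallel calls to the proximal operator of the \(\ell_1\) induced matrix norm. If \(F\) is real-valued, \(d-1\) calls are enough. For programs with rational constants written in binary, both numbers are optimal for every \(d\geq2\): with one call less, some maps need exponential length, even if calls are nested. For each real-valued \(F\) of this kind, the least number of calls is characterized by the way the denominators of \(F\) change between adjacent faces.
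\end{abstract}

\section{Introduction}

\subsection{Short problem statement}

For \(X\in\R^{n\times m}\) with columns \(X_j\), the \(\ell_1\) induced norm is \(\|X\|_{1,1}=\max_j\|X_j\|_1\). Given \(\lambda\geq0\), put
\[
 \prox_{\lambda\ell_{1,1}}(X)=\argmin_{U}\ \lambda\|U\|_{1,1}+\tfrac12\|U-X\|_F^2,
 \qquad \ta(X,\lambda)=\|\prox_{\lambda\ell_{1,1}}(X)\|_{1,1}.
\]
Cohen~\cite{Cohen} computes this operator by a bisection on \(\ta\). He finds no closed form for it, and ends by asking what it is useful for. The following problem is addressed here:
\begin{center}
\emph{Which maps can be computed exactly from this operator, and how many evaluations are needed?}
\end{center}
The operator turns out to be universal. In the sense made precise below, every polynomial-time, positively homogeneous, rational piecewise linear function of \(d\) variables can be written
\begin{equation}\label{eq:super}
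 F(x)=h(x)+\sum_{i=1}^{k}\ta\big(X^{(i)}(x),\lambda_i(x)\big)\qquad\text{for all }x\in\R^d,
\end{equation}
where \(h\), \(X^{(i)}\), \(\lambda_i\) have closed forms of polynomial length and \(k=d-1\). In general no smaller \(k\) works.

\subsection{Reminders}

\subsubsection{Programs and closed forms}

A \emph{program} in \(x\in\R^d\) is a list of registers starting with \(0,x_1,\dots,x_d\). An ordinary instruction appends one register \(r+r'\), \(r-r'\), \(\max(r,r')\) or \(cr\), where \(r,r'\) are earlier registers and \(c\in\Q\). A \emph{call} appends the entries of \(\prox_{\lambda\ell_{1,1}}(X)\), where \(\lambda\) and the entries of \(X\) are earlier registers and \(\lambda\geq0\) for every \(x\). Each call has its own dimensions. Some registers are declared to be the outputs. The \emph{length} is the number of registers plus the total binary length of the constants. There is no test, no loop, and no product or quotient of two registers.

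A \emph{closed form} is a program without calls. Up to a polynomial change of length, closed forms are the feed-forward ReLU networks with rational weights and no biases~\cite{HS}. They can take minima and absolute values, sort, and compute \(\clip(y,c)=\max(-c,\min(y,c))\).

\subsubsection{Tractable piecewise linear maps}

All objects depend implicitly on an integer \(N\), and \emph{polynomial} means \(N^{O(1)}\). A rational vector has \emph{size} at most \(b\) if it equals \(g/q\) with \(g\) and \(q\geq 1\) integer and \(\|g\|_\infty,q\leq2^b\). It is \emph{short} if its size is polynomial. For a collection of vectors, the bound is meant to be uniform. We write \(\den(y)\) for the least common denominator of a rational vector \(y\).

A \emph{polynomial-time} algorithm runs in time polynomial in \(N\) and in the length of its input. It may read an advice string of polynomial length that depends only on \(N\), such as the data of a linear program. On short inputs it can thus be replaced by a Boolean circuit of polynomial size.

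\begin{definition}
A function \(F:\R^d\to\R\) has \emph{pieces of size \(b\)} if it is continuous and, for each \(x\), \(F(x)=\ip{g}{x}\) for some \(g\in\Q^d\) of size at most \(b\). A map \(F:\R^d\to\R^{d'}\) is \emph{tractable} if \(d\) and \(d'\) are polynomial, its coordinates have short pieces, and it can be evaluated exactly on \(\Q^d\) in polynomial time.
\end{definition}

A function \(G\) \emph{has denominator \(q\) at \(x\)} if \(qG(x)=\ip{g}{x}\) for a short \(g\in\Z^d\). It has \emph{integer pieces} if it has denominator \(1\) everywhere.

Let \(\A_H=\{a\in\Z^d:\ 0<\|a\|_\infty\leq H\}\). A \emph{face} of \(\A_H\) is a maximal set of points with the same sign vector \((\sign\ip{a}{x})_{a\in\A_H}\). Faces are relatively open convex cones. If the sign vector of \(x\) is obtained from that of a face by setting some entries to zero, then \(x\) is in the closure of that face.

\begin{lemma}\label{lem:faces}
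Let \(F\) have pieces of size \(b\), and let \(H\geq2^{2b+1}\). On the closure of each face of \(\A_H\), \(F\) coincides with one of its pieces, and the sign of \(F\) is constant on each face.
\end{lemma}
\begin{proof}
A nonzero piece, or a nonzero difference of two pieces, is proportional to an element of \(\A_H\). On a face, a piece therefore has constant sign, and two pieces agree either everywhere or nowhere. The sets where \(F\) equals a given piece then partition the face into finitely many relatively closed sets. A face is connected, so there is only one such set. Continuity extends the equality to the closure.
\end{proof}

In particular \(F\) is positively homogeneous. Its gradient at a rational point \(x\) of an open face is given by finite differences with step \(1/(2H\den(x))\).

\subsection{Statement of the results}

\begin{theorem}[Universality]\label{thm:univ}
A map \(F:\R^d\to\R^{d'}\) has a program of polynomial length if and only if it is tractable. In that case it has such a program with \(d\) calls, none of which depends on the result of another. If moreover \(d'=1\), then \eqref{eq:super} holds with \(k=d-1\) and closed forms of polynomial length.
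\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
For all \(d,N\geq2\) there are explicit \(\Phi:\R^d\to\R\) and \(\Psi:\R^d\to\R^d\), tractable whenever \(d\) is polynomial in \(N\), with the following property. Every program for \(\Phi\) with fewer than \(d-1\) calls, and every program for \(\Psi\) with fewer than \(d\) calls, has length \(\Omega(2^N/N)\).
\end{theorem}

For an individual function, the number of calls is determined by the following notion.

\begin{definition}
A \emph{stratification of depth \(k\)} of \(F:\R^d\to\R\) gives each \(x\) a level \(\iota(x)\in\{0,\dots,k\}\) and a positive integer \(\kappa(x)\), in such a way that:
\begin{itemize}
\item[(S1)] the pair \((\iota,\kappa)\) is constant on the faces of some \(\A_H\);
\item[(S2)] \(\kappa(x)F(x)\in\Z\) for every \(x\in\Z^d\);
\item[(S3)] for every \(x\) and every \(y\) close enough to \(x\), either \(\iota(y)>\iota(x)\) or \((\iota,\kappa)(y)=(\iota,\kappa)(x)\).
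\end{itemize}
It is \emph{tractable} if \(H\) and \(\kappa\) are short and \((\iota,\kappa)\) is computable on \(\Q^d\) in polynomial time.
\end{definition}

Thus \(\kappa\) clears the denominators of \(F\), and it changes at most \(k\) times along a chain of faces each lying in the closure of the next.

\begin{theorem}[Exact count]\label{thm:count}
Let \(F:\R^d\to\R\) be tractable and let \(k\geq0\) be polynomial. The following are equivalent.
\begin{itemize}
\item[(a)] \(F\) has a program of polynomial length with at most \(k\) calls.
\item[(b)] \(F\) has a tractable stratification of depth \(k\).
\item[(c)] \(F\) has the form \eqref{eq:super}, with closed forms of polynomial length.
\end{itemize}
\end{theorem}

For real-valued functions and polynomial length, nesting the calls therefore never saves a single one.

\subsection{A remark on earlier work and on the proof technique}

The operator is dual to the projection onto the \(\ell_{1,\infty}\) ball. Exact algorithms with tests and divisions are given in~\cite{Quattoni,Bejar}, and Condat~\cite{Condat} has reached linear time. Hertrich and Sering~\cite{HS} asked which piecewise linear functions have ReLU networks of polynomial size. It is now known that tractable functions with \emph{integer} pieces do; see~\cite{VEF} and the concurrent work discussed there. That result is Proposition~\ref{prop:int}(i) below and is not claimed as new. A proof is included because a by-product of it is needed. It does not extend to rational pieces, whose denominators may contain exponentially many primes. Primes in the weights were used for depth lower bounds in~\cite{AHM}.

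The main step here is a simplicial fan that refines the exponentially large arrangement \(\A_H\), whose determinants are powers of two, and in which points can be located in polynomial time. It is built from the rounding of Frank and Tardos~\cite{FT}, the polyhedral complex of a ReLU network~\cite{GL}, and the idea of Bruns and von Thaden~\cite{BvT} of subdividing a cone until only powers of two remain. Splitting a function into a few sums of disjointly supported terms is the idea behind the superposition theorems of Kolmogorov~\cite{Kolmogorov} and Ostrand~\cite{Ostrand}, of which \eqref{eq:super} is an analogue.

We use without further comment that linear programs, Hermite and Smith normal forms, and integer solutions of linear systems are computable in polynomial time~\cite{KB,Schrijver}.

\section{KKT conditions and denominators}\label{sec:kkt}

Let \(y_{1j}\geq\dots\geq y_{nj}\) be the sorted absolute values in column \(j\) of \(X\), and let \(y_{n+1,j}=0\). Put \(s_{kj}=y_{1j}+\dots+y_{kj}\). The \emph{breakpoints} are the numbers \(t_{kj}=s_{kj}-ky_{k+1,j}\), which satisfy \(0=t_{0j}\leq\dots\leq t_{nj}=\|X_j\|_1\). For \(t\geq0\), the least \(\mu\geq0\) with \(\sum_i(y_{ij}-\mu)^+\leq t\) is
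\[
 \mu_j(t)=\frac{s_{kj}-t}{k}\ \text{ if } t_{k-1,j}\leq t\leq t_{kj},\qquad \mu_j(t)=0\ \text{ if }t\geq t_{nj}.
\]
The KKT conditions~\cite{Cohen} give the value \(\ta\) and the entries \(u_{ij}\) of the proximal operator:
\begin{equation}\label{eq:kkt}
 \ta=\min\Big\{t\geq0:\ \sum_j\mu_j(t)\leq\lambda\Big\},\qquad u_{ij}=\sign(x_{ij})\big(|x_{ij}|-\mu_j(\ta)\big)^+ .
\end{equation}
These quantities are continuous in \((X,\lambda)\).

\paragraph{A call can divide.}
Let \(E\) be a nonzero \(0/1\) matrix with \(m_E\) nonzero columns, containing \(k_1,\dots,k_{m_E}\) ones, and let \(\sigma_E=\sum_j1/k_j\). For \(X=hE\) and \(0\leq t<h\), we have \(\sum_j\mu_j(t)=m_Eh-\sigma_Et>0\). Hence
\begin{equation}\label{eq:divide}
 \ta(hE,\ m_Eh-\sigma_Et)=t\qquad(0\leq t<h).
\end{equation}
The call receives \(\sigma_Et\) and returns \(t\). The divisor is set by the position of the zeros in the matrix.

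\paragraph{A call creates a denominator only where it is stable.}
Say that a call is \emph{regular} at a given input if \(\ta\) is not a breakpoint. Then \(I=\{j:\ta<t_{nj}\}\) is not empty, each \(j\in I\) has a unique \(k_j\) with \(t_{k_j-1,j}<\ta<t_{k_j,j}\), and
\begin{equation}\label{eq:regular}
 \ta=\frac{n!}{\omega}\Big(\sum_{j\in I}\frac{s_{k_j,j}}{k_j}-\lambda\Big),\qquad
 \omega=\sum_{j\in I}\frac{n!}{k_j}\in\{1,\dots,m\,n!\}.
\end{equation}
By continuity, the call is regular at all nearby inputs, with the same \(\omega\). If the call is not regular, set \(\omega=1\). At every input the following two facts hold, with linear forms that depend on the input.
\begin{itemize}
\item[(K1)] Each \(u_{ij}\) is a linear form in \((X,\ta)\) with coefficients in \(\frac1{n!}\Z\cap[-2,2]\).
\item[(K2)] The value \(\ta\) is a linear form in \((X,\lambda)\) with coefficients in \(\frac1\omega\Z\cap[-n,n]\).
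\end{itemize}

\begin{proposition}\label{prop:strat}
Consider a program of length \(\Lambda\) with \(k\) calls. Let \(D_0\) be the product of the denominators of its constants and of the numbers \(n!\) of its calls. Let \(\iota(x)\) be the number of calls that are regular at \(x\), and let \(\kappa(x)=D_0\prod_{\rm calls}\omega\). Then
\begin{equation}\label{eq:kappa}
 \log_2D_0\leq\log_2\kappa(x)\leq4\Lambda\log_2\Lambda ,
\end{equation}
and \((\iota,\kappa)\) is a stratification of depth \(k\) of every register. If \(\Lambda\) is polynomial, the registers and the stratification are tractable.
\end{proposition}
\begin{proof}
The constants contribute at most \(\Lambda\) to \(\log_2\kappa\), and a call at most \(m+2n\log_2\Lambda\). Since \(\sum_{\rm calls}nm\leq\Lambda\), this gives \eqref{eq:kappa}.

Fix \(x\). By induction along the program, using (K1) and (K2), every register, breakpoint and value \(\ta\) equals \(\ip{g}{x}\) for some \(g\in\frac1{\kappa(x)}\Z^d\) of size \(\Lambda^{O(1)}\). This proves (S2). The pair \((\iota,\kappa)\) is determined by the signs of the continuous functions \(\ta-t_{kj}\), so Lemma~\ref{lem:faces} gives (S1) with \(\log H=\Lambda^{O(1)}\). Near \(x\), the calls that are regular at \(x\) remain so and keep their \(\omega\). Either one more call becomes regular or the pair is unchanged, which is (S3).

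On a rational input, a call is evaluated by sorting the breakpoints, locating \(\ta\) among them, and using \eqref{eq:regular} and \eqref{eq:kkt}. The previous paragraph bounds the size of all intermediate values.
\end{proof}

\paragraph{Notations.}
Let \(G\) be continuous and zero outside an open set \(O\), and let \(c\) be bounded and locally constant on \(O\). The product \(cG\) is understood to be zero outside \(O\). It is continuous, since \(|cG|\leq|G|\sup|c|\). All the continuity claims in Sections~\ref{sec:one} and~\ref{sec:counting} follow from this remark.

\section{Algorithm description}

\subsection{Designing the algorithm}

Let \(F\) be tractable. Section~\ref{sec:fan} constructs continuous weights \(\beta_j(x)\geq0\) and short integer vectors \(v_j(x)\) such that
\begin{equation}\label{eq:bary}
 x=\sum_{j=1}^d\beta_j(x)\,v_j(x),\qquad F(x)=\sum_{j=1}^d\beta_j(x)\,F(v_j(x)).
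\end{equation}
The weights have one fixed short denominator \(D\), and \(v_j\) is locally constant on \(\{\beta_j>0\}\). All the other denominators are thereby moved into the \(d\) vectors \(F(v_j)\), and each of these is handled by one call of the form \eqref{eq:divide}.

The objects \(v_j\), \(\kappa_j\), \(E_j\) in Algorithm~\ref{alg} are discontinuous in \(x\), so no program can compute them. They only appear multiplied by a factor that vanishes where they jump. After multiplication by a constant, these products have integer pieces, and hence closed forms.

\begin{algorithm}
\caption{Computing a tractable map \(F\) with \(d\) parallel calls}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: \(x\in\R^d\).
\STATE 1. Write \(x=\sum_j\beta_jv_j\) as in \eqref{eq:bary}.
\FOR{\(j=1,\dots,d\) in parallel}
\STATE 2. If \(\beta_j>0\), set \(\kappa_j=\den F(v_j)\) and take the matrix \(E_j=E(\kappa_j)\) of Lemma~\ref{lem:egypt}.
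\STATE 3. Set \(X^{(j)}=2\beta_jE_j\) and \(\lambda_j=(2m_{E_j}-\sigma_{E_j}/\kappa_j)\beta_j\), both zero if \(\beta_j=0\).
\STATE 4. Compute \(t_j=\ta(X^{(j)},\lambda_j)\), which equals \(\beta_j/\kappa_j\).
\ENDFOR
\STATE \textbf{Output}: \(\sum_jt_j\,\kappa_jF(v_j)\).
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

If the coordinates of \(F:\R^d\to\R^{d'}\) have pieces of size \(b\geq1\), then \(\kappa_j\leq2^{bd'}\), and the calls act on \(n\times n^2\) matrices with \(n=O(bd')\). The rest of the program has polynomial length. No attempt is made to reduce the degree of this polynomial.

\section{Proving the algorithm works and is optimal}

The proof has five parts.
\begin{itemize}
\item Proposition~\ref{prop:int} removes the tests from an algorithm when the pieces are integer.
\item Proposition~\ref{prop:fan} builds the fan behind \eqref{eq:bary}.
\item Proposition~\ref{prop:one} describes what a single call can do.
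\item Section~\ref{sec:counting} proves Theorems~\ref{thm:univ} and~\ref{thm:count}.
\item Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, using only Section~\ref{sec:kkt}.
\end{itemize}

\subsection{Removing the tests when the pieces are integer}

The \emph{pattern} of a closed form at \(x\) is the list of the signs of \(r-r'\), in \(\{-,0,+\}\), over all its instructions \(\max(r,r')\).

\begin{proposition}\label{prop:int}
(i) A tractable map with integer pieces has a closed form of polynomial length.

(ii) For \(d\) polynomial and \(H\) short, there is a closed form of polynomial length on \(\R^d\) such that points with the same pattern lie in the same face of \(\A_H\).
\end{proposition}
\begin{proof}
For (i), let \(F\) be one coordinate of the map and take \(H\) from Lemma~\ref{lem:faces}. For (ii), take \(F=0\).

\underline{Step 1: a procedure with tests.}
Let \(\varepsilon=1/(4dH)\) and \(Q=2^{d^2}\varepsilon^{-d}\), and let \(P\geq Q/\varepsilon\) be a short power of two. Start from \(x^1=x\). At stage \(i\), put \(r_i=\|x^i\|_\infty\), and stop if \(r_i=0\). Otherwise take any \(\xi_i\in\frac1P\Z^d\) with \(\|\xi_i-x^i/r_i\|_\infty\leq1/P\). By~\cite[(1.39)]{LLL}, one finds from \(\xi_i\) in polynomial time an integer \(1\leq q_i\leq Q\) and \(w_i\in\Z^d\) with \(\|q_i\xi_i-w_i\|_\infty\leq\varepsilon\). Set
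\begin{equation}\label{eq:ft}
 x^{i+1}=q_ix^i-r_iw_i,\qquad\text{so that}\quad r_{i+1}\leq2\varepsilon r_i .
\end{equation}
If \(x^i_l\in\{0,\pm r_i\}\), then \(x^{i+1}_l/r_i\) is an integer of modulus less than one, hence zero. The support thus shrinks, and there are at most \(d\) stages. For \(a\in\A_H\) we have \(|\ip{a}{x^{i+1}}|\leq r_i/2\). By \eqref{eq:ft}, the sign of \(\ip ax\) is then the first nonzero sign among \(\ip a{w_1},\ip a{w_2},\dots\), or zero if there is none. So the \(\xi_i\) determine the face of \(x\).

Let \(\eta=1/(4dH(Q+1))\), and let \(e_1,\dots,e_d\) be the unit vectors. As \(\|w_l\|_\infty\leq Q+1\), the signs at the point
\[
 w_1+\eta w_2+\dots+\eta^{i-1}w_i+\eta^ie_1+\dots+\eta^{i+d-1}e_d
\]
obey the same first-nonzero rule. This point therefore lies in an open face. Let \(g_i\in\Z^d\) be the gradient of \(F\) there, and let \(g_0=0\). The closure of that face contains \(w_1+\dots+\eta^{l-1}w_l\) for all \(l\leq i\), and it contains \(x\) if \(i\) is the last stage. Hence \(g_i-g_{i-1}\) is orthogonal to \(w_1,\dots,w_{i-1}\), and \(F(x)=\sum_i\ip{g_i-g_{i-1}}{x}\).

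Compute from \(w_1,\dots,w_{i-1}\) an integer \(d\times d\) matrix \(B_i\) whose rows generate the lattice of integer vectors orthogonal to them, with \(B_1\) the identity. Compute integer \(c_i\) and \(R_i\) with \(g_i-g_{i-1}=B_i^Tc_i\) and \(B_{i+1}=R_iB_i\). The vectors \(y^i=B_ix\) satisfy
\begin{equation}\label{eq:ft2}
 y^1=x,\qquad y^{i+1}=R_iy^i,\qquad F(x)=\sum_i\ip{c_i}{y^i}.
\end{equation}
Since \(q_1\cdots q_{i-1}y^i=B_ix^i\), there is a short integer \(W\geq1\) with \(\|y^i\|_\infty\leq Wr_i\). Apart from additions, stage \(i\) of \eqref{eq:ft} and \eqref{eq:ft2} thus only multiplies reals of modulus at most \(Wr_i\) by integers that a Boolean circuit of polynomial size computes from \(\xi_1,\dots,\xi_i\).

\underline{Step 2: a closed form that is usually right.}
At stage \(i\), represent a bit by a register \(\chi\in\{0,r_i\}\). Negation is \(r_i-\chi\), disjunction is a maximum, and \(\min(\chi,r_{i+1})\) carries the bit to the next stage. If \(|y|\leq Wr_i\), the product of \(y\) by the bit is \(\clip(y,W\chi)\). Products by integers follow, an integer being written as a difference of two binary expansions. We always run \(d\) stages. When \(r_i=0\), all bits and products of the stage vanish, as they should.

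It remains to obtain the bits of \(\xi_i\). Let \(J=10d^2\) and fix a \emph{seed} \(\theta\in\{0,\dots,J-1\}^d\). For coordinate \(l\), start from \(z=z_0=P(x^i_l+r_i)+\theta_ir_i/J\). For \(p=\log_2(2P),\dots,1,0\), set
\[
 \chi_p=\min\big(r_i,\ \max(0,\ J(z-2^pr_i)+r_i)\big),\qquad z\leftarrow z-2^p\chi_p .
\]
Call the seed \emph{good at \(x\)} if all the \(\chi_p\), at all stages, belong to \(\{0,r_i\}\). When \(r_i>0\), we have \(\chi_p=r_i\) exactly if \(z\geq2^pr_i\). For a good seed the \(\chi_p\) are therefore the binary digits of \(\lfloor z_0/r_i\rfloor\), and \(\lfloor z_0/r_i\rfloor/P-1\) is a valid coordinate of \(\xi_i\). The closed form then outputs \(F(x)\).

A first failure requires the fractional part of some \(z_0/r_i\) to exceed \(1-1/J\). Given \(x\), \(l\) and \(\theta_1,\dots,\theta_{i-1}\), this happens for at most one value of \(\theta_i\). A uniformly random seed is thus good at \(x\) with probability at least \(1-d^2/J=9/10\).

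\underline{Step 3: a closed form that is always right.}
The pattern at \(x\) shows which \(r_i\) vanish and whether the seed is good. If it is, the pattern also gives the \(\xi_i\). By Proposition~\ref{prop:strat} and Lemma~\ref{lem:faces}, the patterns for all seeds are constant on the faces of a single \(\A_{H'}\), with \(H'\) short. There are at most \((2|\A_{H'}|+1)^d=2^{N^{O(1)}}\) such faces. As in Adleman's argument~\cite{Adleman}, Hoeffding's inequality and a union bound give a list of seeds, of odd polynomial length, of which a majority is good at every \(x\). Run them all, sort the outputs and return the median. This proves (i). The pattern of this closed form reveals a good seed and its \(\xi_i\), hence the face of \(x\) in \(\A_H\). This proves (ii).
\end{proof}

\subsection{Barycentric coordinates with a fixed denominator}\label{sec:fan}

We consider complete simplicial fans with an integer \emph{generator}, not necessarily primitive, chosen on each ray; see~\cite{Ewald} for fans and their subdivisions. A \emph{simplex} is the set of generators of a cone. The \emph{carrier} of \(x\) is the unique simplex of which \(x\) is a combination with positive coefficients.

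\begin{proposition}\label{prop:fan}
For \(d\) polynomial and \(H\) short, there is a complete simplicial fan in \(\R^d\), with short generators, such that:
\begin{itemize}
\item[(a)] each cone lies in the closure of a face of \(\A_H\);
\item[(b)] the determinant of each maximal simplex is, up to sign, a power of two;
\item[(c)] the carrier of a rational point is computable in polynomial time.
\end{itemize}
\end{proposition}
\begin{proof}
\underline{Step 1: a fan with few inequalities per cone.}
Take the closed form of Proposition~\ref{prop:int}(ii). A \emph{cell} is a nonempty set \(\tau\) formed by the points with a given pattern \(\pi\). At each maximum, select the argument that \(\pi\) declares larger, or the first one in case of a tie. Each register becomes a linear form, and the differences \(r-r'\) become short forms \(f_1,f_2,\dots\) By induction along the program, \(\tau=\{x:\sign f_i(x)=\pi_i\text{ for all }i\}\).

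If \(\pi'\) is obtained from \(\pi\) by setting entries to zero, the same selections are valid for \(\pi'\). The points with pattern \(\pi'\) are then those with \(\sign f_i(x)=\pi'_i\) for all \(i\). So the relative interiors of the faces of the polyhedron \(\overline\tau\) are cells, and the closed cells form a complete fan. It satisfies (a). Its cones are pointed, because \(\A_H\) contains the unit vectors.

\underline{Step 2: a simplicial fan.}
In each cell \(\tau\neq\{0\}\), choose a short integer point \(z_\tau\) by running a fixed linear programming algorithm on the above description. These points define a barycentric subdivision, whose simplices correspond to the chains of cells. To find the carrier of \(x\neq0\), read its cell \(\tau\) from its pattern, and subtract the largest multiple of \(z_\tau\) that keeps the point in \(\overline\tau\). The result lies in a proper face of \(\overline\tau\), and we repeat. There are at most \(d\) steps, each applying a linear map with short coefficients. So (c) holds.

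\underline{Step 3: removing the odd primes.}
For a simplex \(S\), let \(\ind(S)\) be the order of the group \((\operatorname{span}S\cap\Z^d)/\Z S\), and let \(\odd(S)\) be the odd part of this order. Call \(S\) \emph{bad} if \(\odd(S)>1\). If \(S\subseteq T\), the group of \(S\) embeds in that of \(T\), so \(\odd(S)\) divides \(\odd(T)\). Order \(\Z^d\) lexicographically, and say that a finite set \(S\) precedes \(S'\) if the largest element of their symmetric difference is in \(S'\). This is a total order that extends inclusion.

Let \(S=\{u_1,\dots,u_r\}\) be the first bad simplex of the fan. From its Smith normal form, a fixed algorithm finds an element of odd order \(q>1\) in its group, represented by
\[
 \textstyle\sum_i(c_i/q)\,u_i\in\Z^d,\qquad c_i\in\{0,\dots,q-1\}.
\]
No proper subset of \(S\) is bad, so no \(c_i\) is zero.

For each \(i\), we can find integers \(s_i\geq0\) and \(o_i\) with
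\[
 2^{s_i}o_i\equiv c_i\pmod q,\qquad 0<o_i<q/2,\qquad 2^{s_i}<2q .
\]
Indeed, start from \(o=c_i\), and replace \(o\) by \((o+q)/2\) as long as it is odd. Each replacement halves the positive integer \(q-o\), so there are fewer than \(\log_2q\) of them. Then replace the even number \(o\) by \(o/2\).

The integer vector \(w=\sum_i(2^{s_i}o_i/q)\,u_i\) lies in the relative interior of the cone of \(S\). Perform the stellar subdivision at \(w\). It splits each simplex \(T\supseteq S\) into the simplices \(T_i=(T\setminus\{u_i\})\cup\{w\}\), and keeps the simplices not containing \(S\). We have
\begin{equation}\label{eq:halve}
 \ind(T_i)=\ind(T)\,2^{s_i}o_i/q,\qquad\text{hence}\qquad\odd(T_i)<\odd(T)/2 .
\end{equation}
Repeat as long as there is a bad simplex.

By \eqref{eq:halve}, the descendants of a maximal simplex \(T^0\) from Step~2 form a tree of depth at most \(\log_2\odd(T^0)\), which is polynomial. Each subdivision splits at least one maximal simplex, so the process ends, and (b) then holds. Along a branch of the tree, each step multiplies the largest norm of a generator by at most \(dq\leq d\odd(T^0)\). All generators are therefore short. Subdividing preserves (a).

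\underline{Step 4: following one point.}
Step~3 may be exponentially long, but few of its subdivisions concern a given \(x\). Let \(T\) be the current carrier of \(x\). It remains the carrier until one of its subsets is subdivided. If \(T\) is not bad, this never happens. If \(T\) is bad, it must happen. The subset in question is then the first bad simplex of the whole fan, hence the first bad subset of \(T\).

This subset depends on \(T\) alone. To find it, scan \(T\) in decreasing order and discard an element whenever what remains is still bad. We then compute \(w\) and the new carrier, which is contained in some \(T_i\). By \eqref{eq:halve} there are polynomially many such updates, and (c) follows.
\end{proof}

\paragraph{The coordinates.}
The determinants are short powers of two, so they all divide one short integer \(D\). For a generator \(u\), let \(\alpha_u(x)\) be the coefficient of \(u\) in the expansion of \(x\) over its carrier, or zero if \(u\) is not in the carrier. This function is continuous. By Cramer's rule, it has denominator \(D\) everywhere. Sort the generators so that \(\alpha_{u_1}(x)\geq\alpha_{u_2}(x)\geq\cdots\), and note that \(\alpha_{u_{d+1}}(x)=0\). For \(j\leq d\), put
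\[
 \beta_j(x)=\alpha_{u_j}(x)-\alpha_{u_{j+1}}(x),\qquad v_j(x)=u_1+\dots+u_j .
\]
Order statistics are continuous, so \(\beta_j\) is tractable, with denominator \(D\). On the open set \(\{\beta_j>0\}\), the set \(\{u_1,\dots,u_j\}\) is a well defined and locally constant subset of the carrier. We use \(v_j\) only there.

Summation by parts gives the first identity in \eqref{eq:bary}. If \(H\) is large enough for Lemma~\ref{lem:faces}, then \(F\) is linear on each cone by (a), which gives the second. Property (a) also implies that the relative interior of each cone lies in a single face of \(\A_H\).

\subsection{Dividing with one call}\label{sec:one}

Let \(L\) be the product of the primes up to \(n\). By Chebyshev's estimate, \(L\geq2^{n/2}\) for large \(n\). Any short bound is thus below \(L\) for a polynomial \(n\).

\begin{lemma}\label{lem:egypt}
Given an integer \(1\leq\kappa\leq L\), one can compute in time \(n^{O(1)}\) a nonzero matrix \(E(\kappa)\in\{0,1\}^{n\times n^2}\) such that \(L\sigma_{E(\kappa)}\) is an integer multiple of \(\kappa\).
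\end{lemma}
\begin{proof}
Let \(a\) be the first multiple of \(\kappa\) in \([nL,(n+1)L)\). Partial fractions give integers \(c_0\) and \(0\leq c_p<p\) with \(a/L=c_0+\sum_pc_p/p\), the sum running over the primes \(p\leq n\). This sum lies in \([0,n)\), so \(0\leq c_0\leq n\). Take \(c_0\) columns with a single one, and \(c_p\) columns with \(p\) ones for each \(p\). This uses at most \(n+n(n-1)/2\leq n^2\) columns. The other columns are zero.
\end{proof}

\begin{proposition}\label{prop:one}
Let \(G:\R^d\to\R\) be tractable. On \(\{G\neq0\}\), let \(\kappa(x)\) be a short positive integer, locally constant and computable in polynomial time, such that \(G\) has denominator \(\kappa(x)\) at \(x\). Then \(G=\ta(X,\lambda)-h\) for closed forms \(X\), \(\lambda\geq0\) and \(h\) of polynomial length.
\end{proposition}
\begin{proof}
Choose a polynomial \(n\) with \(L\geq\max\kappa\). On \(\{G\neq0\}\), put \(E=E(\kappa(x))\) and
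\[
 h=\kappa|G|,\qquad X=3hE,\qquad\lambda=3m_Eh-\sigma_E(G+h).
\]
Let \(h\), \(X\) and \(\lambda\) vanish elsewhere. As \(0\leq G+h\leq2h\), equation \eqref{eq:divide} gives \(\ta(X,\lambda)=G+h\). The maps \(h\), \(X\) and \(L\lambda\) are continuous and computable in polynomial time. They have integer pieces, because \(\kappa\) divides \(L\sigma_E\). Proposition~\ref{prop:int}(i) applies to them.
\end{proof}

\subsection{Counting the calls}\label{sec:counting}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Programs of polynomial length compute tractable maps, by Proposition~\ref{prop:strat}. Conversely, let \(F\) be tractable, and take the coordinates \eqref{eq:bary}.

\underline{Maps.}
In Algorithm~\ref{alg}, the entries of \(DX^{(j)}\) and the number \(DL\lambda_j\) are products of \(D\beta_j\) by short integers. These integers are locally constant on \(\{\beta_j>0\}\) and computable in polynomial time. By Proposition~\ref{prop:int}(i), \(X^{(j)}\) and \(\lambda_j\) have closed forms of polynomial length. By \eqref{eq:divide}, \(t_j=\beta_j/\kappa_j\). The map
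\[
 (x,t)\ \longmapsto\ \clip\big(t,D\beta_j(x)\big)\;\kappa_j(x)F(v_j(x))
\]
on \(\R^{d+1}\) is also tractable with integer pieces, so it has a closed form of polynomial length. At \(t=t_j\) the clipping does nothing, and the value is \(\beta_jF(v_j)\). Summing over \(j\) gives \(F(x)\) with \(d\) calls.

\underline{Functions.}
If \(d=1\), then \(F(x)=F(1)x^++F(-1)(-x)^+\). Let \(d\geq2\) and put \(\Delta_j=\beta_jF(v_j)\). For \(j\leq d-2\), Proposition~\ref{prop:one} applies to \(\Delta_j\) with \(\kappa=D\den F(v_j)\). We show that the last two terms can share one call. Let \(C\) be a short integer that bounds all the \(|F(v_j)|\), and set
\[
 G=\Delta_{d-1}+\Delta_d+C(\beta_d-\beta_{d-1}).
\]
If \(\beta_d=0\) then \(G\leq0\), and if \(\beta_{d-1}=0\) then \(G\geq0\).

Where \(G>0\) we thus have \(\beta_d>0\). The carrier of \(x\) is then a maximal simplex, which we call \(Y(x)\). Where \(G<0\) we have \(\beta_{d-1}>0\). The simplex \(\{u_1,\dots,u_{d-1}\}\) is then contained in exactly two maximal simplices, and we let \(Y(x)\) be their union. These two simplices are the carriers of \(Pv_{d-1}\pm a\), where \(a\neq0\) is a short integer vector orthogonal to \(u_1,\dots,u_{d-1}\) and \(P\) is a large enough short integer.

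The set \(Y(x)\) is locally constant on \(\{G\neq0\}\), is computable in polynomial time, and contains the carrier of \(x\). Since \(F(v_j)=F(u_1)+\dots+F(u_j)\), Proposition~\ref{prop:one} applies to \(G\) with \(\kappa=D\prod_{u\in Y(x)}\den F(u)\). Finally
\[
 F=\Delta_1+\dots+\Delta_{d-2}+G-C(\beta_d-\beta_{d-1}),
\]
and the last term has a closed form of polynomial length. This is \eqref{eq:super} with \(k=d-1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop:strat}. Assume (b), and build the coordinates \eqref{eq:bary} with \(H\) large enough for both Lemma~\ref{lem:faces} and (S1). Group the terms by level:
\[
 F=G_0+\dots+G_k,\qquad G_i=\sum_{j:\ \beta_j>0,\ \iota(v_j)=i}\beta_jF(v_j).
\]
Each \(G_i\) is tractable, since \(\iota(v_j)\) is locally constant on \(\{\beta_j>0\}\).

Suppose that \(j<j'\) both occur in the sum \(G_i(x)\). For \(\varepsilon>0\), the points \(v_j+\varepsilon v_{j'}\) and \(v_{j'}\) have the same carrier, so they lie in the same face of \(\A_H\). As \(v_j\) and \(v_{j'}\) have the same level, (S1) and (S3) give \(\kappa(v_j)=\kappa(v_{j'})\). Call this common value \(K_i(x)\). An index that occurs at \(x\) still occurs nearby, with the same \(v_j\). So \(K_i\) is locally constant on \(\{G_i\neq0\}\). By (S2), \(G_i\) has denominator \(DK_i(x)\) at \(x\). Proposition~\ref{prop:one} now expresses each of \(G_1,\dots,G_k\) with one call.

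If \(\iota(v_j)=0\), then (S3) applied to the origin and to \(\varepsilon v_j\) gives \(\kappa(v_j)=\kappa(0)\). Hence \(D\kappa(0)G_0\) has integer pieces, and \(G_0\) needs no call. This proves (c).
\end{proof}

\subsection{No call can be saved}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let \(M=2^N\). We may assume that \(N\) is large, so that the product of the primes below \(M\) is at least \(2^{M/2}\).

\underline{The function \(\Phi\).}
Let \(\phi:\R\to\R\) interpolate linearly the values \(\phi(p)=1/p\) for \(p=1,\dots,M\), and be constant on \((-\infty,1]\) and on \([M,\infty)\). Let \(\psi\) be the distance to \(\Z\) on \([1,M]\), and zero elsewhere. Define
\[
 z_1=|x_1|,\qquad z_{j+1}=z_j\,\psi(x_{j+1}/z_j),\qquad\Phi(x)=\sum_{j=1}^{d-1}z_j\,\phi(x_{j+1}/z_j),
\]
the products being zero when \(z_j=0\). Since \(\phi\) and \(\psi\) are bounded, \(\Phi\) is continuous. It has pieces of size \(O(dN)\), and the formula evaluates it in polynomial time.

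Take integers \(1\leq p_j<M\) and put \(f_j=e_j+p_je_{j+1}\) for \(j<d\). Let \(x=\sum_{j<d}c_jf_j\), where \(c_j\geq2c_{j+1}\) for all \(j<d\) and \(c_d=0\). Then \(x_1=c_1\) and \(x_{j+1}=p_jc_j+c_{j+1}\), so \(z_j=c_j\) by induction. Therefore
\begin{equation}\label{eq:phi}
 \Phi(x)=\sum_{j<d}c_j\gamma_j,\qquad\gamma_1=\frac1{p_1},\qquad\gamma_j=\frac1{p_j}-\frac1{p_{j-1}(p_{j-1}+1)}\quad(j\geq2).
\end{equation}

Consider a program of length \(\Lambda\) for \(\Phi\), with the stratification of Proposition~\ref{prop:strat}. Suppose that \(\kappa(x)M^2<2^{M/2}\) for all \(x\). Starting from \(w_0=0\) and \(p_0=1\), we build integer points of increasing level.

Given \(w_{j-1}\), choose a prime \(p_j<M\) that does not divide \(\kappa(w_{j-1})p_{j-1}(p_{j-1}+1)\). Then \(\kappa(w_{j-1})\gamma_j\notin\Z\). Let \(w_j=Pw_{j-1}+f_j\), where the integer \(P\geq2\) is so large that (S3) applies to \(w_{j-1}\) and \(w_j/P\). By \eqref{eq:phi}, \(\Phi(w_j)-P\Phi(w_{j-1})=\gamma_j\). So (S2) forbids \(\kappa(w_j)=\kappa(w_{j-1})\), and (S1) and (S3) give \(\iota(w_j)>\iota(w_{j-1})\).

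Hence \(\iota(w_{d-1})\geq d-1\), and the program has at least \(d-1\) calls. With fewer calls, \eqref{eq:kappa} must give \(4\Lambda\log_2\Lambda\geq M/2-2N\), so that \(\Lambda=\Omega(2^N/N)\).

\underline{The map \(\Psi\).}
For \(p=1,\dots,M\), let
\[
 A_px=\big(x_2-px_1,\ (p+1)x_1-x_2,\ x_3,\dots,x_d\big).
\]
The integer matrices \(A_p\) have determinant \(-1\), and the cones \(\{A_px\geq0\}\) have disjoint interiors. If \(y=A_px\geq0\), put \(\Psi_i(x)=\min(y_i,2\min_ly_l)/p\). Put \(\Psi=0\) outside the cones. This map vanishes on their boundaries, so it is continuous. It has pieces of size \(O(N)\) and is evaluated in polynomial time. Near \(A_p^{-1}(1,\dots,1)\) it equals \(A_px/p\).

Consider a program of length \(\Lambda\) for \(\Psi\) with \(k<d\) calls, and collect their values \(\ta\) in \(t(x)\in\R^k\). By (K1), at each \(x\) we have \(\Psi(x)=Bx+Ct(x)\), where \((B,C)\) belongs to a finite set of pairs of matrices with entries in \(\frac1{D_0}\Z\). Since \(k<d\), each such \(C\) satisfies \(C^Tz=0\) for some \(z\in\Z^d\) whose entries have greatest common divisor \(1\). Then \(\ip z{\Psi(x)}=\ip{B^Tz}{x}\).

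Finitely many hyperplanes cannot cover an open set. So for each \(p\), one of these pairs satisfies \(A_p^Tz/p=B^Tz\in\frac1{D_0}\Z^d\). The entries of \(A_p^Tz\) also have greatest common divisor \(1\), so \(p\) divides \(D_0\). This holds for all \(p\leq M\), whence \(D_0\geq2^{M/2}\). By \eqref{eq:kappa}, \(\Lambda=\Omega(2^N/N)\).
\end{proof}

\section{Discussion}

\subsection{Applications}

\paragraph{Linear programs and other proximal operators.}
Call \emph{LP value} a function \(F(x)=\min\{\ip cy:\ Ay\geq Bx\}\) that is finite on \(\R^d\) and has rational data of polynomial encoding length. By duality, it is the support function of a polytope \(K\) with short vertices. It is tractable, so \(d-1\) calls compute it.

We also have \(\prox_{|\lambda|F}(x)=x-\Pi(x)\), where \(\Pi\) is the projection onto \(|\lambda|K\). At each point, \(\Pi\) is the orthogonal projection onto the affine hull of a face, which is linear in \((x,|\lambda|)\) with short coefficients. Convex quadratic programming~\cite{KTK} evaluates the proximal operator in polynomial time. Theorem~\ref{thm:univ} gives the following.

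\begin{corollary}
If \(F\) is an LP value on \(\R^d\), the map \((x,\lambda)\mapsto\prox_{|\lambda|F}(x)\) has a program of polynomial length with \(d+1\) parallel calls.
\end{corollary}

The representation \eqref{eq:super} also brings the lower bound back to linear programs. Differences of LP values were introduced in~\cite{HL} as virtual extended formulations, and are obtained from closed forms in~\cite{HL,VEF}. The next statement does not require \(F\) to have a short closed form.

\begin{corollary}
Every tractable function is a difference \(F_+-F_-\) of LP values, where \(F_-\) has a closed form of polynomial length. Consequently, for every polynomial \(d\geq2\), some LP value on \(\R^d\) needs \(d-1\) calls in any program of polynomial length.
\end{corollary}
\begin{proof}
As in~\cite{HL}, write each register of the closed forms in \eqref{eq:super} as \(r=r_+-r_-\), where \(r_\pm\) are computed from the \(\pm x_i\) by sums, maxima and nonnegative scalings. For a maximum, use
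\[
 \max(r,r')=\max(r_++r'_-,\ r'_++r_-)-(r_-+r'_-).
\]
Next, the LP value
\[
 \tilde t(X,\lambda)=\min_{\mu\geq0}\Big[\max_j\sum_i(|x_{ij}|-\mu_j)^++n\Big(\sum_j\mu_j-\lambda\Big)^+\Big]
\]
is \(n\)-Lipschitz in each argument. Lowering the \(\mu_j\) by a total of \(\varepsilon\) raises its first term by at most \(n\varepsilon\). For \(\lambda\geq0\) we may therefore impose \(\sum_j\mu_j\leq\lambda\), and \(\tilde t=\ta\) by \eqref{eq:kkt}.

Let \(F_-\) be \(h_-\) plus the sum of \(n(r_++r_-)\) over all arguments \(r\) of all calls. Then \(F_-\) and \(F_+=F+F_-\) are nondecreasing LP values of the registers \(r_\pm\). Relaxing the definition of each such register into inequalities \(\geq\) makes them LP values of \(x\). For the last claim, take \(F=\Phi\). A program for \(F_+\) gives one for \(\Phi\), with the same calls and polynomial extra length.
\end{proof}

\subsection{Behavior with respect to the input}

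\paragraph{Calls cannot be batched.}
Fix \(k\geq1\). The function \(\sum_{i\leq k}\ta(X^{(i)},|\lambda_i|)\) of \(k\) independent \(N\times N\) matrices and \(k\) scalars has no program of polynomial length with \(k-1\) calls, even on larger matrices. Otherwise, substituting it in the representation \eqref{eq:super} of \(\Phi\) with \(d=k+1\), after padding with zeros, would contradict Theorem~\ref{thm:lower}. For \(k=1\), this says that the operator, as a map of \((X,\lambda)\), has no closed form of polynomial length. The proximal operators of the vector norms \(\ell_1\) and \(\ell_\infty\) do have one, so they cannot replace it in Theorem~\ref{thm:univ}.

\paragraph{One call performs any weighted breakpoint search.}
For short positive integers \(w_j\), let \(F(y,\lambda)\) be the least \(t\) with \(\sum_jw_j(y_j-t)^+\leq|\lambda|\). Put \((\iota,\kappa)=(0,1)\) if \(F\) equals some \(y_j\), and \((\iota,\kappa)=(1,\sum_{y_j>F}w_j)\) otherwise. This is a tractable stratification of depth one. So one call suffices, although the weights may be exponentially large and the induced norm has none.

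\paragraph{Affine pieces.}
Let \(f\) be continuous on \(\R^d\), with short affine pieces, and computable in polynomial time. The map \(F(x,z)=|z|f(x/|z|)\) is Lipschitz on \(z>0\), so it extends continuously to \(z=0\). For rational \(x\), the value \(F(x,0)\) is found by linear extrapolation from two small values of \(z\). Thus \(F\) is tractable. If the constant \(1\) is allowed as a register, \(f\) is computed with \(d+1\) calls, or with \(d\) calls if it is real-valued.

\subsection{Practical limits}

The programs are too long to be used as solvers, and their seeds are obtained by a probabilistic argument. The lower bounds concern exact computation with rational constants written in binary. They say nothing about approximation, nor about the number of neurons when arbitrary real weights are free, which is the measure used in~\cite{HS}. For vector-valued maps, only the worst-case number of calls is determined here. Finding an analogue of Theorem~\ref{thm:count} for them is left open.

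\begin{thebibliography}{99}
\bibitem{Adleman} L.~Adleman. Two theorems on random polynomial time. In \emph{Proc.\ FOCS}, 1978.
\bibitem{AHM} G.~Averkov, C.~Hojny and M.~Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. arXiv:2502.06283.
\bibitem{Bejar} B.~B\'ejar, I.~Dokmani\'c and R.~Vidal. The fastest \(\ell_{1,\infty}\) prox in the west. arXiv:1910.03749.
\bibitem{BvT} W.~Bruns and M.~von Thaden. Unimodular triangulations of simplicial cones by short vectors. \emph{J.\ Combin.\ Theory Ser.\ A}, 150, 2017.
\bibitem{Cohen} J.~E.~Cohen. Computing the proximal operator of the \(\ell_1\) induced matrix norm. arXiv:2005.06804.
\bibitem{Condat} L.~Condat. Linear-time projection onto the \(\ell_{1,\infty}\) norm ball. arXiv:2612.41356.
\bibitem{Ewald} G.~Ewald. \emph{Combinatorial Convexity and Algebraic Geometry}. Springer, 1996.
\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7, 1987.
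\bibitem{GL} J.~E.~Grigsby and K.~Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. \emph{SIAM J.\ Appl.\ Algebra Geom.}, 6, 2022.
\bibitem{HL} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{HS} C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. \emph{Math.\ Program.}, 2024. arXiv:2102.06635.
\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J.\ Comput.}, 8, 1979.
\bibitem{Kolmogorov} A.~N.~Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl.\ Akad.\ Nauk SSSR}, 114, 1957.
\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput.\ Math.\ Math.\ Phys.}, 20, 1980.
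\bibitem{LLL} A.~K.~Lenstra, H.~W.~Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math.\ Ann.}, 261, 1982.
\bibitem{Ostrand} P.~A.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull.\ Amer.\ Math.\ Soc.}, 71, 1965.
\bibitem{Quattoni} A.~Quattoni, X.~Carreras, M.~Collins and T.~Darrell. An efficient projection for \(\ell_{1,\infty}\) regularization. In \emph{Proc.\ ICML}, 2009.
\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{VEF} Virtual extended formulations from efficient optimization. Preprint, arXiv:2612.21167.
\end{thebibliography}

\end{document}
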